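# Sharp subproblem tolerances for an Augmented Lagrangian algorithm applied to linear semidefinite programming

Claude

*Autonomous unpublished manuscript*

In this work we determine how accurately the subproblems must be solved in the two-level Augmented Lagrangian method of Birgin, Gómez, Haeser, Mito and Viana, when affine equations are penalized and semidefinite blocks of orders $N_1,\dots,N_\nu$ are kept in the subproblems. Their convergence theory asks only that the tolerances $\varepsilon_k$ tend to zero. We show that this allows convergence to a non-optimal point of a linear semidefinite program. Let $\rho_k$ be the penalty parameter, $s=\sum_b(N_b-1)\ge1$ and $p_s=2+1/(2^s-1)$. If also $\rho_k\varepsilon_k^{p_s}\to0$, then every feasible limit point is optimal for a smooth convex objective, with no constraint qualification. The conclusion fails if this product equals an arbitrarily small positive constant. We prove the failure for every block structure under the projected gradient stopping test, and for every structure containing a scalar block under the $\varepsilon$-KKT test. Under an error bound, the sharp exponent is $3$ in every dimension.

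**Keywords:** Augmented Lagrangian, Semidefinite Programming, Inexact Subproblems, Stopping Criteria, Error Bounds.

## 1 Introduction

Augmented Lagrangian methods that penalize some constraints and keep the others in the subproblems were analyzed for nonlinear programming in [1], and for nonlinear semidefinite programming in [6]. In both works the $k$-th subproblem is solved up to a tolerance $\varepsilon_k\to0$, which need not be related to the penalty parameter $\rho_k$. For a linear program, the results of [1] then imply that every feasible limit point is optimal. In the semidefinite case, it is proved in [6] that such points satisfy the Approximate-Karush-Kuhn-Tucker (AKKT) condition of [5].

This theory has since been strengthened in several ways. Stronger sequential conditions were obtained in [2] for the method that penalizes the cone. Constant rank conditions under which AKKT implies KKT were given in [3]. Boundedness of the multipliers was proved under an error bound for nonlinear programming in [4], and under a Polyak-Łojasiewicz condition for composite problems in [10]. One might therefore expect the two-level method to find optimal points at least on linear semidefinite programs that satisfy an error bound.

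We show that the theorem of [6] cannot be improved in this way, and we find the exact requirement on the tolerances that restores optimality. We use the splitting that [6] applies to the covering problem: the equations are penalized, while the semidefinite blocks and sign constraints stay in the subproblems. Our equations are affine. We consider both the $\varepsilon$-KKT test of [6] and the projected gradient test associated with their inner solver [7].

For a smooth convex objective and $\varepsilon_k\to0$, feasible limit points are optimal in the following cases.

| Hypothesis on the constraints | Additional requirement |
|---|---|
| All blocks scalar, or Slater's condition | none |
| Error bound at the limit point | $\rho_k\varepsilon_k^{3}\to0$ |
| None | $\rho_k\varepsilon_k^{p_s}\to0$ |

In the last two rows, "tends to zero" cannot be replaced by "is bounded". In the last row this holds for each block structure separately, provided that, for the $\varepsilon$-KKT test, one block is scalar. Since $p_s=3,\ 7/3,\ 15/7,\dots$ decreases to $2$, the rule $\varepsilon_k=O(\rho_k^{-1/2})$ is safe in all dimensions, and no smaller exponent is. Our counterexamples use a large initial penalty parameter. They are consistent with [6], since their limits are AKKT points that are not optimal.

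Several earlier ideas are related to ours. Tolerances that depend on the penalty parameter go back to Rockafellar [13], as sufficient conditions for the classical method. Kanzow and Schwartz [11] showed that inexact subproblems can weaken the limit points of relaxation methods for complementarity constraints. The instability of singular semidefinite programs under small perturbations is also known (see [15]). Our upper bound uses the Hölder error bound of Sturm [14], in the form for products due to Lourenço [12], and our main example places Sturm's chain of repeated squares in the multipliers. To our knowledge, the failure of the two-level method and the exponents above are new.

Section 2 fixes the problem and the stopping tests. Section 3 recalls the algorithm and proves the positive results, and Section 4 proves the lower bounds. Section 5 shows that a warm-started projected gradient solver can produce the failure, and Section 6 concludes.

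**Notation:** $\mathbb S^N$ is the space of symmetric matrices of order $N$, with the trace inner product and the Frobenius norm, and $\mathbb S^N_+$ is its positive semidefinite cone. $P_{\mathcal K}$ is the orthogonal projection onto $\mathcal K$. The adjoint and the pseudoinverse of $A$ are $A^*$ and $A^\dagger$.

## 2 Preliminaries

Let $\mathbb E:=\mathbb R^n\times\mathbb S^{N_1}\times\dots\times\mathbb S^{N_\nu}$, with $n\ge0$ and $\nu\ge1$, and let
$$\mathcal K:=\mathbb R^n\times\mathbb S^{N_1}_+\times\dots\times\mathbb S^{N_\nu}_+,\qquad \mathcal K^*=\{0\}\times\mathbb S^{N_1}_+\times\dots\times\mathbb S^{N_\nu}_+ .$$
We write $y_b$ for the $b$-th block of $y\in\mathbb E$. It is a *scalar block* if $N_b=1$ and a *matrix block* otherwise. We put
$$s:=\sum_{b=1}^\nu(N_b-1),\qquad p_s:=2+\frac1{2^s-1}=\frac{2^{s+1}-1}{2^s-1}\quad(s\ge1).$$
The problem under study is
$$\text{Minimize } f(y)\quad\text{subject to}\quad H(y):=Ay-h=0,\quad y\in\mathcal K, \tag{1}$$
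where $f$ is continuously differentiable and $A:\mathbb E\to\mathbb R^m$ is linear. Its feasible set is denoted by $\mathcal F$.

*Slater's condition* holds if some feasible point has all its blocks positive definite. The *error bound* holds at $\bar y\in\mathcal F$ if there is $c>0$ such that $\operatorname{dist}(z,\mathcal F)\le c\|H(z)\|$ for all $z\in\mathcal K$ near $\bar y$.

**Definition 2.1.** Consider the minimization over $\mathcal K$ of a function whose gradient at $y$ is $g$, and let $\varepsilon\ge0$.

**(K)** The point $y$ passes the *$\varepsilon$-KKT test* if there are $\Omega\in\mathcal K^*$ and orthogonal diagonalizations $y_b=U_b\operatorname{diag}(\mu_{b,i})U_b^T$ and $\Omega_b=S_b\operatorname{diag}(\omega_{b,i})S_b^T$ such that
$$\|g-\Omega\|\le\varepsilon,\quad \operatorname{dist}(y,\mathcal K)\le\varepsilon,\quad \sum_b\|U_b-S_b\|^2\le\varepsilon^2,\quad \mu_{b,i}>\varepsilon\Rightarrow\omega_{b,i}=0 .$$

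**(P)** The point $y$ passes the *projected gradient test* if $\|y-P_{\mathcal K}(y-g)\|\le\varepsilon$.

Test (K) consists of conditions (5)–(8) of [6], written block by block. A point that passes either test also passes it with any larger tolerance.

We call $(z,\Omega)\in\mathcal K\times\mathcal K^*$ a *complementary pair* if $\langle z,\Omega\rangle=0$.

**Lemma 2.1.** *Let $N:=\sum_bN_b$.*

*(a) If $y$ passes (K) or (P), there is a complementary pair with $\|g-\Omega\|\le\varepsilon$ and $\|y-z\|\le(\sqrt N+2\|y\|)\varepsilon$.*

*(b) Every complementary pair satisfies $\|y-P_{\mathcal K}(y-g)\|\le\|y-z\|+\|g-\Omega\|$.*

*Proof.* (a) For (P), take $z:=P_{\mathcal K}(y-g)$ and $\Omega:=z-y+g$.

For (K), keep the free coordinates of $y$ and put $z_b:=S_b\operatorname{diag}(\mu'_{b,i})S_b^T$, where $\mu'_{b,i}:=\mu_{b,i}$ if $\mu_{b,i}>\varepsilon$ and $\mu'_{b,i}:=0$ otherwise. Since all $\mu_{b,i}\ge-\varepsilon$, changing the eigenvalues moves $y$ by at most $\sqrt N\varepsilon$. Replacing $U_b$ by $S_b$ moves it by at most $2\|y\|\varepsilon$ more.

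(b) Replacing $g$ by $\Omega$ changes the left side by at most $\|g-\Omega\|$. The map $y\mapsto y-P_{\mathcal K}(y-\Omega)$ vanishes at $z$, and it is nonexpansive because $I-P_{\mathcal K}$ is. □

The next bound is known. We include a short proof of the form that we need.

**Lemma 2.2** ([14, 12]). *Let $\mathcal W\subseteq\mathbb E$ be a subspace and $\theta:=2^{-s}$. There is $c>0$ such that*
$$\operatorname{dist}(Z,\mathcal W\cap\mathcal K^*)\le c\,\|Z\|^{1-\theta}\operatorname{dist}(Z,\mathcal W)^\theta\qquad\text{for all }Z\in\mathcal K^*.$$

*Proof.* We use induction on $s$. By homogeneity, assume $\|Z\|=1$, and put $\delta:=\operatorname{dist}(Z,\mathcal W)\le1$. Let $\mathcal P$ be the polyhedral cone obtained from $\mathcal K^*$ by dropping semidefiniteness in the matrix blocks. Hoffman's bound [9] gives $Z'\in\mathcal W\cap\mathcal P$ with $\|Z-Z'\|=O(\delta)$.

(i) Suppose that some $Z^\circ\in\mathcal W\cap\mathcal P$ has all its matrix blocks positive definite. This includes the case $s=0$. Then $Z'+c'\delta Z^\circ\in\mathcal W\cap\mathcal K^*$ for a suitable constant $c'$, so the distance is $O(\delta)$.

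(ii) Otherwise, separation gives a nonzero $B\in\mathcal K^*$, supported on the matrix blocks, with $\langle B,\cdot\rangle\le0$ on $\mathcal W\cap\mathcal P$. Hence $\langle B,Z\rangle=O(\delta)$. Fix a unit eigenvector $e$ of some $B_b$ with positive eigenvalue. Then $\|Z_be\|^2\le e^TZ_be=O(\delta)$.

Compressing $Z_b$ to $e^\perp$ therefore moves $Z$ by $O(\sqrt\delta)$, without increasing its norm. The result lies in a fixed face of $\mathcal K^*$, which is a cone of the same type with $s-1$ in place of $s$. By induction, the distance is $O(\sqrt\delta+(\sqrt\delta)^{2\theta})=O(\delta^\theta)$. □

## 3 The algorithm and its global convergence

For problem (1), with the equations in the upper level and $\mathcal K$ in the lower level, the method of [6] uses
$$L_\rho(y,\bar\lambda):=f(y)+\frac1{2\rho}\|\bar\lambda+\rho H(y)\|^2,\qquad \nabla_yL_\rho(y,\bar\lambda)=\nabla f(y)+A^*(\bar\lambda+\rho H(y)).$$

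**Algorithm 1** ([6]). Choose $\tau\in(0,1)$, $\gamma>1$, $\rho_1>0$, a box $\Lambda:=[-\lambda^{\max},\lambda^{\max}]^m$, $\bar\lambda^1\in\Lambda$ and a starting point $y^0$. Set $k:=1$ and $\|V^0\|:=+\infty$.

*Step 1:* Find $y^k$ that passes (K) or (P), with tolerance $\varepsilon_k$, for the minimization of $L_{\rho_k}(\cdot,\bar\lambda^k)$ over $\mathcal K$.

*Step 2:* Put $V^k:=H(y^k)$. Let $\rho_{k+1}:=\rho_k$ if $\|V^k\|\le\tau\|V^{k-1}\|$, and $\rho_{k+1}:=\gamma\rho_k$ otherwise.

*Step 3:* Put $\lambda^k:=\bar\lambda^k+\rho_kH(y^k)$ and $\bar\lambda^{k+1}:=P_\Lambda(\lambda^k)$. Increase $k$ and return to Step 1.

A *run* is any sequence that complies with these steps.

**Theorem 3.1.** *Let $\varepsilon_k\to0$, and let $\bar y\in\mathcal F$ be a limit point of a run. Assume one of the following:*

*(a) Slater's condition holds, or $s=0$;*

*(b) $s\ge1$ and $\rho_k\varepsilon_k^{p_s}\to0$;*

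*(c) the error bound holds at $\bar y$ and $\rho_k\varepsilon_k^3\to0$.*

*Then $\langle\nabla f(\bar y),w-\bar y\rangle\ge0$ for all $w\in\mathcal F$. In particular, $\bar y$ solves (1) if $f$ is convex.*

*Proof.* We work along a subsequence with $y^k\to\bar y$. Lemma 2.1(a) gives complementary pairs $(z^k,\Omega^k)$ such that
$$\|y^k-z^k\|=O(\varepsilon_k),\qquad d^k:=\Omega^k-A^*\lambda^k\to\nabla f(\bar y).$$
Put $\ell_k:=\langle\Omega^k,\bar y\rangle\ge0$. Whenever $H(w)=0$, we have
$$\langle d^k,w-\bar y\rangle=\langle\Omega^k,w\rangle-\ell_k. \tag{2}$$
For $w\in\mathcal F$ the right side is at least $-\ell_k$, so it suffices to prove $\liminf\ell_k=0$. Suppose instead that $\ell_k$ is bounded away from zero. From now on we omit $k$, and all estimates refer to large $k$.

Since $\ell=\langle\Omega,\bar y-z\rangle=o(\|\Omega\|)$, we have $\|\Omega\|\to\infty$. Hence $t:=\|\lambda\|\to\infty$ and $\|\Omega\|=O(t)$. Next,
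$$\langle\Omega,y-z\rangle-\ell-\langle\lambda,H(y)\rangle=\langle d,y-\bar y\rangle\to0 .$$
As $H(y)=(\lambda-\bar\lambda)/\rho$ and $\bar\lambda$ is bounded, it follows that
$$\frac{t^2}{2\rho}\le\langle\lambda,H(y)\rangle\le\langle\Omega,y-z\rangle=O(t\varepsilon). \tag{3}$$
Thus $t=O(\rho\varepsilon)$, and therefore
$$\|\Omega\|=O(\rho\varepsilon),\qquad\|H(z)\|\le 2t/\rho+O(\varepsilon)=O(\varepsilon). \tag{4}$$

Let $\hat w$ be the projection of $z$ onto $\{H=0\}$ in cases (a) and (b), and onto $\mathcal F$ in case (c). By (4), $\|\hat w-z\|=O(\varepsilon)$. In particular $\hat w\to\bar y$, and (2) gives
$$\ell\le2\langle\Omega,\hat w\rangle=2\langle\Omega,\hat w-z\rangle. \tag{5}$$
Equation (2) also shows that $\langle\Omega,w^\circ\rangle=O(\ell)$ for each fixed $w^\circ\in\mathcal F$. We now reach a contradiction in each case.

(i) If $w^\circ$ is a Slater point, then $\|\Omega\|=O(\langle\Omega,w^\circ\rangle)=O(\ell)$. This contradicts $\ell=o(\|\Omega\|)$.

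(ii) Suppose that $s=0$ or that (b) holds. Let $\mathcal W:=\operatorname{range}(A^*)\cap\bar y^\perp$. Since $\operatorname{dist}(\Omega,\operatorname{range}A^*)\le\|d\|$ and $\langle\Omega,\bar y\rangle=\ell$, we have $\operatorname{dist}(\Omega,\mathcal W)=O(\ell)$. Lemma 2.2 and (4) give $Z\in\mathcal W\cap\mathcal K^*$ with
$$\|\Omega-Z\|=O\big((\rho\varepsilon)^{1-\theta}\ell^\theta\big).$$
Now $\langle Z,\hat w\rangle=\langle Z,\bar y\rangle=0$ and $\langle Z,z\rangle\ge0$. So (5) yields
$$\ell\le2\langle\Omega-Z,\hat w-z\rangle=O\big(\varepsilon(\rho\varepsilon)^{1-\theta}\ell^\theta\big).$$
If $s=0$, this reads $\ell=O(\varepsilon\ell)$, which is impossible. If $s\ge1$, it gives $\ell=O(\rho\varepsilon^{1+1/(1-\theta)})=O(\rho\varepsilon^{p_s})\to0$.

(iii) Suppose that (c) holds. Take $w^\circ$ in the relative interior of $\mathcal F$, and let $\Pi_b$ be the orthogonal projector onto the range of $w^\circ_b$. Then $\langle\Omega_b,\Pi_b\rangle=O(\ell)$, and $\hat w_b\Pi_b=\hat w_b$ because $\hat w\in\mathcal F$. Since $\Omega_b^{1/2}z_b=0$, the Cauchy-Schwarz inequality gives
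$$\langle\Omega_b,\hat w_b\rangle=\operatorname{tr}\big(\Omega_b^{1/2}(\hat w_b-z_b)\Pi_b\Omega_b^{1/2}\big)\le\|\Omega_b\|^{1/2}\,\|\hat w_b-z_b\|\,\langle\Omega_b,\Pi_b\rangle^{1/2}.$$
By (4) and (5), $\ell=O(\varepsilon\sqrt{\rho\varepsilon\ell})$. Hence $\ell=O(\rho\varepsilon^3)\to0$. □

Note that if Step 1 required $y^k$ itself to form a complementary pair with $\Omega^k$, we could take $z=y$, and (3) would already be a contradiction. The dependence on $\rho_k$ comes only from the approximate complementarity that (K) and (P) allow.

## 4 Lower bounds

In this section we construct runs with non-optimal limits. The following lemma takes care of the penalty and multiplier updates.

**Lemma 4.1.** *Suppose that, for all large $\rho$ and all $\bar\lambda\in\Lambda$, a point $y(\rho,\bar\lambda)$ passes a given test for $L_\rho(\cdot,\bar\lambda)$ with tolerance $(\kappa/\rho)^{1/p}$, where $\kappa,p>0$. Suppose also that, as $\rho\to\infty$ and uniformly in $\bar\lambda$,*
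$$y(\rho,\bar\lambda)\to\bar y,\qquad\rho^{1/p}\|H(y(\rho,\bar\lambda))\|\to c>0 .$$
*Then, for all $\tau,\gamma,\bar\lambda^1$ and all large $\rho_1$, the choice $y^k:=y(\rho_k,\bar\lambda^k)$ gives a run with $\rho_k\varepsilon_k^p=\kappa$, $\rho_{k+2}\ge\gamma\rho_k$ and $y^k\to\bar y$.*

*Proof.* Take $\rho_1$ so large that $\|H(y(\rho,\bar\lambda))\|>\tau\|H(y(\rho,\bar\lambda'))\|$ for all $\rho\ge\rho_1$ and $\bar\lambda,\bar\lambda'\in\Lambda$. Whenever $\rho_{k+1}=\rho_k$, Step 2 then sets $\rho_{k+2}=\gamma\rho_{k+1}$. Thus $\rho_k\to\infty$ and $y^k\to\bar y$. □

Our main result shows that Theorem 3.1(b) cannot be improved, even by a constant factor.

**Theorem 4.1.** *Fix $\mathcal K$ with $s\ge1$, and let $\kappa>0$. There is an instance of (1) with linear $f$, whose unique solution is a KKT point with value $0$, and which has the following property. For all $\tau,\gamma,\Lambda,\bar\lambda^1$ and all large $\rho_1$, there is a run under test (P), with $y^k\in\mathcal K$,*
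$$\varepsilon_k\to0\qquad\text{and}\qquad\rho_k\varepsilon_k^{p_s}=\kappa\ \text{ for all }k,$$
*that converges to a feasible point with value $1$. If $\mathcal K$ has a scalar block, the iterates also pass test (K).*

*Proof.* **The instance.** Partition $\{1,\dots,s\}$ into sets $J_b$, one for each matrix block, with $|J_b|=N_b-1$. Index the rows and columns of block $b$ by $\{0\}\cup J_b$. For $x=(x_0,\dots,x_s)$, define $Y(x)\in\mathbb E$ by
$$(Y_b)_{jj}=x_j,\qquad(Y_b)_{0j}=(Y_b)_{j0}=-x_{j-1}/2\qquad(j\in J_b).$$
The first scalar block, if there is one, equals $x_0$. All other entries vanish.

Let $\mathcal L$ be the subspace of all $Y(x)$, where we require $x_0=0$ if there is no scalar block. Choose a linear map $B$ with $BB^*=I$ and $\ker B=\mathcal L$. Put $p:=p_s$ and
$$C:=Y(0,\dots,0,1),\qquad f(y):=\langle C,y\rangle,\qquad H(y):=\beta By,\qquad\beta:=\big(2^{(s+1)p}/\kappa\big)^{1/2}.$$
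The $(0,0)$ entries vanish on $\mathcal L$, so feasibility forces $x_0=\dots=x_{s-1}=0$. Hence $\mathcal F=\mathbb R_+C$. The unique solution is $0$, with multipliers $\lambda=0$ and $C\in\mathcal K^*$. The run will converge to $C$, where $f=1$.

For small $u>0$, put
$$u_j:=u^{2^{j-1}}\ (1\le j\le s),\qquad\eta:=u^{2^s-1},\qquad T:=u^{-2^s},\qquad\sigma:=T/\eta .$$
Then $\sigma=\eta^{-p}=1/(u\eta^2)$. Given a large $\rho$, we define $u$ by $\sigma=\beta^2\rho$. The tolerance $\varepsilon:=2^{s+1}\eta$ satisfies $\rho\varepsilon^p=\kappa$. All estimates below are for $u\to0$, uniformly in $\bar\lambda\in\Lambda$.

**The multiplier.** Let $v_b:=(1,(u_j)_{j\in J_b})$. Define $\Omega\in\mathcal K^*$ to have matrix blocks $Tv_bv_b^T$ and scalar blocks $Tu$. For $Y(x)\in\mathcal L$,
$$\langle\Omega,Y(x)\rangle=Tu_1x_0+T\sum_{j=1}^s(u_j^2x_j-u_jx_{j-1})=x_s,$$
because $u_j^2=u_{j+1}$ for $j<s$ and $Tu_s^2=1$. Therefore
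$$\Omega-C\in\mathcal L^\perp. \tag{6}$$

**A nearly complementary point.** We choose $x$, with $x_s=1$, so that each $v_b$ is an eigenvector of $Y_b:=Y(x)_b$. The equation $Y_bv_b=-\alpha_bv_b$ means
$$\alpha_b=\frac12\sum_{i\in J_b}u_ix_{i-1},\qquad x_{j-1}=2u_j(x_j+\alpha_b)\quad(j\in J_b).$$
Substitute $x_j=2^{s-j}u^{2^s-2^j}\xi_j$, with $\xi_s=1$. The equations become
$$\alpha_b=u^{2^s}\sum_{i\in J_b}2^{s-i}\xi_{i-1},\qquad\xi_{j-1}=\xi_j+u^{2^j}\sum_{i\in J_b}2^{j-i}\xi_{i-1}\quad(j\in J_b).$$
The second group is a square linear system in $\xi_0,\dots,\xi_{s-1}$. At $u=0$ it is nonsingular, with solution $\xi_j=1$. For small $u$ it thus has a solution $\xi_j=1+O(u^2)$, which we fix. Then
$$0<\alpha_b=O(u\eta),\qquad x_0=(2^s+o(1))\eta,\qquad x_j\ge\frac\eta{2u},\qquad\frac{x_{j-1}^2}{x_j}=O(u\eta)\quad(1\le j\le s). \tag{7}$$
Deleting row and column $0$ of $Y_b$ leaves $\operatorname{diag}(x_j)_{j\in J_b}$. By Cauchy interlacing, $-\alpha_b$ is a simple eigenvalue of $Y_b$, and all the others are at least $\eta/(2u)$.

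**The iterate.** Let $\hat Y:=Y(x)$ if there is a scalar block, and $\hat Y:=Y(0,x_1,\dots,x_s)$ otherwise. Thus $\hat Y\in\mathcal L$. Define
$$y:=\hat Y+\frac{\Omega-C-\beta B^*\bar\lambda}{\sigma}=\hat Y+\frac\Omega\sigma+O(u\eta^2). \tag{8}$$
Since $B^*B$ is the projector onto $\mathcal L^\perp$, relation (6) gives
$$\nabla_yL_\rho(y,\bar\lambda)=C+\beta B^*\bar\lambda+\sigma B^*By=\Omega .$$
If $r\le s$ is the number of matrix blocks, then $\|\Omega\|/\sigma=(\sqrt r+o(1))\eta$. Hence $y\to C$ and $\|H(y)\|=(\beta\sqrt r+o(1))\eta$, as Lemma 4.1 requires.

We also have $y\in\mathcal K$. Each scalar block is at least $u\eta-O(u\eta^2)>0$. For a matrix block, let $D:=\operatorname{diag}(\eta,(x_j)_{j\in J_b})$. By (7) and (8), $D^{-1/2}y_bD^{-1/2}$ tends to the identity, so $y_b$ is positive definite.

**Test (P).** Let $z$ have matrix blocks $Y_b+\alpha_bv_bv_b^T/\|v_b\|^2$ and all other entries zero. These blocks are positive semidefinite and annihilate $v_b$, so $(z,\Omega)$ is a complementary pair. By (7) and (8),
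$$\|y-z\|\le x_0+\|\Omega\|/\sigma+O(u\eta)\le(2^s+\sqrt s+o(1))\eta\le\varepsilon .$$
Lemma 2.1(b) shows that $y$ passes (P).

**Test (K).** Suppose that there is a scalar block. The first two conditions of (K) hold with zero residual. The scalar blocks of $y$ are at most $x_0+O(u\eta)\le\varepsilon$, so we may take $U_b=S_b=1$ for them.

For a matrix block, $y_b=Y_b+\eta v_bv_b^T+O(u\eta^2)$. The matrix $Y_b+\eta v_bv_b^T$ has the eigenvector $v_b$, with eigenvalue $(1+o(1))\eta$, and its other eigenvalues are at least $\eta/(2u)$. So the least eigenvalue of $y_b$ is $(1+o(1))\eta\le\varepsilon$. The change in a unit eigenvector is of the order of the perturbation divided by the spectral gap [8]. Hence this eigenvalue has a unit eigenvector within $O(u^2\eta)$ of $v_b/\|v_b\|$.

Take that eigenvector as the first column of an orthogonal matrix $U_b$ diagonalizing $y_b$. Let $R_b$ be a plane rotation carrying it to $v_b/\|v_b\|$, and put $S_b:=R_bU_b$. Then $\|U_b-S_b\|=O(u^2\eta)=o(\varepsilon)$. Moreover, $S_b$ diagonalizes $\Omega_b$, whose only nonzero eigenvalue is in the first position. Thus $y$ passes (K).

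Lemma 4.1 completes the proof. □

**Corollary 4.1.** *Consider problem (1) with linear $f$, under either test, with $\varepsilon_k\to0$.*

*(a) If $\varepsilon_k=O(\rho_k^{-1/2})$, every feasible limit point is optimal.*

*(b) For each rule $\varepsilon_k=c\rho_k^{-\alpha}$ with $c>0$ and $0<\alpha<1/2$, some instance has, for large $\rho_1$, a run converging to a feasible non-optimal point.*

*(c) The conclusion of (b) also holds for each prescribed positive sequence with $\varepsilon_k^{1/k}\to1$, such as $\varepsilon_k=k^{-100}$.*

*Proof.* Part (a) follows from Theorem 3.1 and $p_s>2$. For (b), apply Theorem 4.1 with a scalar block and with $s$ so large that $1/p_s>\alpha$. The tolerances of that run are below $c\rho_k^{-\alpha}$ when $\rho_1$ is large. For (c), the inequality $\rho_{k+2}\ge\gamma\rho_k$ bounds those tolerances by $\rho_1^{-1/p_s}$ times a fixed decreasing geometric sequence. For large $\rho_1$ they lie below the prescribed sequence. □

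The instances above were designed to attain the exponent $p_s$. Failure at the exponent $3$ needs no special design, as we now show for a single block and test (P). Here the iterates may lie slightly outside the cone, which the test permits.

**Theorem 4.2.** *Let $\mathcal K=\mathbb S^N_+$. Suppose that Slater's condition fails and that the error bound holds at $\bar X\in\mathcal F$. Let $f(X):=v^TXv$, where $v\in\mathbb R^N$ is arbitrary. Then, for all $\tau,\gamma,\Lambda,\bar\lambda^1$ and all large $\rho_1$, some run under test (P), with $\varepsilon_k\to0$ and $\rho_k\varepsilon_k^3$ constant, converges to $\bar X$.*

*Proof.* Let $\mathcal Z:=\operatorname{range}(A^*)\cap\bar X^\perp\cap\mathbb S^N_+$. Separating $\{H=0\}$ from the positive definite matrices shows that $\mathcal Z\ne\{0\}$. Take $Z\in\mathcal Z$ of maximal rank, and let $\mathcal R$ be its range. Every element of $\mathcal Z$ has range in $\mathcal R$, and every feasible matrix annihilates $\mathcal R$.

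Choose $e\in\mathcal R$ with $e^TZ^\dagger e=1$, and put $E:=ev^T+ve^T$. The functions $\pm\langle E,\cdot\rangle$ vanish on $\mathcal F$. By the error bound, $\bar X$ locally minimizes $\pm\langle E,X\rangle+c\|H(X)\|$ over $\mathbb S^N_+$ when $c$ is large. The optimality conditions of these convex problems give $M_\pm\succeq0$ with
$$\pm E-M_\pm\in\operatorname{range}(A^*),\qquad\langle M_\pm,\bar X\rangle=0 .$$
Then $M_++M_-\in\mathcal Z$, so the range of $M_+$ lies in $\mathcal R$. Write $Z=A^*\lambda'$ and $E-M_+=A^*\lambda''$, with $\lambda',\lambda''\in\operatorname{range}(A)$.

Put $t:=\rho^{1/3}$. For large $t$, the matrix $Z_t:=Z-M_+/t$ is positive semidefinite with range $\mathcal R$. Define
$$c_t:=(e^TZ_t^\dagger e)^{-1/2}=1+O(1/t),\qquad n_t:=c_tZ_t^\dagger e,\qquad r_t:=tc_te+v/c_t .$$
The matrix $Z_t-c_t^2ee^T$ is positive semidefinite and annihilates $n_t$, and $n_t^Tr_t=t+O(1)$. With $\lambda_t:=t^2\lambda'+t\lambda''$, we have
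$$\Omega:=t^2(Z_t-c_t^2ee^T)+r_tr_t^T=A^*\lambda_t+vv^T/c_t^2\succeq0 .$$

The matrix $Q:=I-vn_t^T/(c_tn_t^Tr_t)=I+O(1/t)$ fixes the range of $Z_t-c_t^2ee^T$ pointwise and sends $r_t$ to $tc_te$. So it maps the range of $\Omega$ into $\mathcal R$. Therefore $z:=Q^T\bar XQ=\bar X+O(1/t)$ forms a complementary pair with $\Omega$.

Finally, let $y:=\bar X+A^\dagger(\lambda_t-\bar\lambda)/\rho=\bar X+O(1/t)$. Then
$$\nabla_yL_\rho(y,\bar\lambda)=vv^T+A^*\lambda_t=\Omega+O(1/t),\qquad t\|H(y)\|\to\|\lambda'\|>0 .$$
By Lemma 2.1(b), $y$ passes (P) with tolerance $O(\rho^{-1/3})$, and Lemma 4.1 applies. □

Unless $X\succeq\bar X$ for all $X\in\mathcal F$, some choice of $v$ makes $\bar X$ non-optimal. At most one feasible point has this exceptional property. Consequently, consider any single-block system that has more than one feasible point, satisfies the error bound at all of them, and has no Slater point. Under test (P), the exponent $3$ of Theorem 3.1(c) is sharp for that particular system.

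## 5 An example with a projected gradient solver

So far we have been free to choose any point accepted by Step 1. In this section the points are produced by a fixed solver. Starting from $X^{k-1}$, it repeats
$$X\leftarrow P_{\mathcal K}\big(X-\rho_k^{-1}\nabla_XL_{\rho_k}(X,\bar\lambda^k)\big) \tag{9}$$
and returns the first point, possibly the starting one, that passes the test.

Let $q:=\gamma^{-1/3}$ and $\beta_i:=\sqrt{1-q^i}$ for $i=1,2$. Consider
$$\text{Minimize }X_{22}\quad\text{subject to}\quad H(X):=(\beta_1X_{11},\sqrt2\,\beta_2X_{12})=0,\quad X\in\mathbb S^2_+. \tag{10}$$
The unique solution is $X=0$, and the error bound holds at every feasible point. The gradient of $L_\rho$ has Lipschitz constant less than $\rho$, so (9) uses a standard stepsize.

**Theorem 5.1.** *Let $\tau<\gamma^{-1/3}$ and $\bar\lambda^1=(\lambda^{\max},\lambda^{\max})$. There is $c>0$ such that, for every large $\rho_1$, some positive definite starting point has the following property. If*
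$$c\,\rho_1^{-1/3}q^{\max\{k-2,0\}}\le\varepsilon_k\le(\gamma-1)/2\qquad\text{for all }k,$$
*then Algorithm 1 applied to (10), with solver (9) and either test, has $\rho_k=\rho_1\gamma^{\max\{k-2,0\}}$ and converges to $\operatorname{diag}(0,1)$.*

*Proof.* Define $\rho_k$ by the stated formula, and put $u_k:=\rho_k^{-1/3}$. For $\bar\lambda=\bar\lambda^1$, the gradient $G$ of $L_\rho$ at $X$ has entries
$$G_{1i}=m_i+\rho\beta_i^2X_{1i}\quad(i=1,2),\qquad G_{22}=1,$$
where $m_1:=\beta_1\lambda^{\max}$ and $m_2:=\beta_2\lambda^{\max}/\sqrt2$. For $k\ge2$, define
$$X^k_{1i}:=\frac{u_k^i}{\beta_i^2}+\frac{m_iu_k^3}{q^{i-3}-1}\quad(i=1,2),\qquad X^k_{22}:=1+\sum_{j>k}\frac1{\rho_j},$$
and let $X^0:=X^1:=X^2$. For large $\rho_1$ these matrices are positive definite, and they converge to $\operatorname{diag}(0,1)$. We check that the algorithm generates them. The implied constants below do not depend on $k$ or $\rho_1$.

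(i) *The point $X^k$ is accepted at iteration $k$.* There $G_{11}=u_k^{-2}+O(1)$ and $G_{12}=u_k^{-1}+O(1)$. Replacing $G_{22}$ by $G_{12}^2/G_{11}=1+O(u_k)$ gives a rank-one $\Omega\succeq0$, whose range makes an angle $O(u_k)$ with the first axis. The least eigenvalue of $X^k$ is $O(u_k)$, and its eigenvector makes an angle $O(u_k^2)$ with that axis. So (K) holds with tolerance $O(u_k)$, and by Lemma 2.1 so does (P). This determines $c$.

(ii) *For $k\ge3$, the warm start $X^{k-1}$ is rejected.* There $G_{11}=\gamma u_{k-1}^{-2}+O(1)$ and $G_{12}=\gamma u_{k-1}^{-1}+O(1)$. The quadratic form of $G$ at $(-u_{k-1},1)$ equals $1-\gamma+O(u_{k-1})$. Hence $\operatorname{dist}(G,\mathbb S^2_+)>(\gamma-1)/2$, and by Lemma 2.1(a) neither test holds.

(iii) *For $k\ge3$, one step of (9) leads from $X^{k-1}$ to $X^k$.* The gradient step replaces $X_{1i}$ by $q^iX_{1i}-m_i/\rho_k$ and $X_{22}$ by $X_{22}-1/\rho_k$. Since $u_k=qu_{k-1}$, the result is $X^k$, which the projection leaves unchanged.

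(iv) *The updates are as claimed.* Both components of $H(X^k)$ are positive, so $\bar\lambda^{k+1}=\bar\lambda^1$. Step 2 gives $\rho_2=\rho_1$. The ratio $\|V^k\|/\|V^{k-1}\|$ equals $1$ for $k=2$ and $q+O(u_k)>\tau$ for $k\ge3$. So the penalty parameter increases at every iteration after the first. □

This proves that Theorem 3.1(c) is sharp under test (K) as well. The parameters $\tau=0.9$ and $\gamma=1.05$ used in [6] satisfy the hypothesis, since $q\approx0.984$. With them, the geometrically decreasing tolerances $\varepsilon_k=0.02\cdot0.99^k$ are covered by the theorem. The starting point is specially chosen, and we make no claim about typical starting points or about spectral stepsizes.

## 6 Conclusions

When a semidefinite constraint is kept in the subproblems and complementarity is tested approximately, the requirement $\varepsilon_k\to0$ does not guarantee optimality, even for linear problems. For affine equations we found the exact worst-case requirement: $\rho_k\varepsilon_k^{p_s}\to0$ in general, and $\rho_k\varepsilon_k^3\to0$ under an error bound. Replacing $\varepsilon_k$ by $\min\{\varepsilon_k,\rho_k^{-1/2}\}$ is enough in every dimension.

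Two questions remain. Under test (K), we do not know whether $p_s$ is still sharp when $s\ge2$ and there is no scalar block. Also, our positive results do not cover nonlinear equations, such as those of the covering model in [6] with free centers and radius.
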